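# Correlated Random Coefficients Models with Three Observations per Instrument Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control function methods recover the average partial effect of a continuous treatment by conditioning on each unit's rank among units with the same instrument value. This paper studies designs with many instrument values. Each value is shared by a fixed number of units and has its own unknown, strictly increasing first stage, so the first stage ranks cannot be estimated in the usual way. Under instrument exogeneity, relevance, and completeness of the outcome for the rank, three observations per value point identify the average partial effect. With four, completeness needs to hold only at the true structure and need not be imposed on its rivals. Two observations are not enough, and without completeness no fixed number is enough in general. For a bounded scalar treatment, under smoothness conditions and a polynomial bound on ill-posedness, an estimator using four observations per value is $\sqrt n$-consistent and asymptotically normal after studentization.

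## 1 Introduction

The simplest correlated random coefficients (CRC) model is
$$Y=B_0+B_1X, \tag{1}$$
where the continuous treatment $X$ may depend on both unobserved coefficients. The target is the average partial effect (APE), $E(B_1)$. Wooldridge (1997) and Heckman and Vytlacil (1998) gave conditions under which linear instrumental variables estimators recover it. The leading case is an instrument $Z$ that moves everyone's treatment equally. Florens et al. (2008) and Masten and Torgovitsky (2014) allow a heterogeneous first stage $X=h(Z,V)$, increasing in a scalar $V$. The rank $R=F(X\mid Z)$ is then a control function. Masten and Torgovitsky obtain the APE by regressing $Y$ on $X$ at each rank and averaging the slopes.

This strategy requires knowing the rank, and their asymptotic theory assumes a $\sqrt n$-consistent estimator of $F(x\mid z)$. Later identification results for discrete instruments also take this function as known (Torgovitsky, 2015; D'Haultfœuille and Février, 2015; Newey and Stouli, 2021; Chernozhukov et al., 2026). In many designs, however, the instrument is the identity of an examiner, a local market or a small experiment. It takes many values, and each value defines a *cell* of only $k$ units. A cell's quantile function $q_Z$ is an incidental parameter of infinite dimension, about which we have $k$ draws.

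Existing methods for many instruments do not deliver the APE in this setting. Jackknife estimators (Angrist, Imbens and Krueger, 1999; Kolesár, 2013) tolerate small cells, but in model (1) their estimand is
$$\frac{\operatorname{Cov}(E[Y\mid Z],E[X\mid Z])}{\operatorname{Var}(E[X\mid Z])}=\int_0^1E[B_1\mid R=r]\,\frac{\operatorname{Cov}(q_Z(r),E[X\mid Z])}{\operatorname{Var}(E[X\mid Z])}\,dr .$$
This is the kind of weighted average that control functions were meant to avoid. Van der Laan, Kallus and Bibaut (2025) extend the jackknife to nonparametric models with bounded cells. They assume a structural residual that is mean independent of the instrument, which generally fails in (1). Cattaneo, Jansson and Ma (2019) correct control function estimators for many instruments, but the number of instruments can be at most of the order of the square root of the sample size.

This paper proves three results with $k$ fixed.

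1. If the outcome is complete for the rank, three observations per cell identify the joint distribution of $(Y,X,R)$ among complete structures. Four identify it among all structures. Under the usual relevance condition the APE follows (Theorem 1).
2. Two observations do not suffice under completeness. Without completeness, identification can fail for every fixed $k$, even in model (1) (Theorem 2).
3. Under the smoothness and ill-posedness conditions of Section 4, four observations per cell give $\sqrt n$ inference on the APE (Theorem 3).

To my knowledge these are the first such results for a continuous treatment with an unrestricted increasing first stage in each cell. Only cell membership has to be observed. The results therefore also allow unobserved first stage shifters of any dimension, provided that they are exogenous and common to the cell. The main cost relative to Masten and Torgovitsky is completeness, which they do not need. As in their model, the endogenous part of each first stage equation is scalar.

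The closest mathematical antecedents concern mixtures observed through repeated measurements (Hu and Schennach, 2008; Allman, Matias and Rhodes, 2009; Bonhomme, Jochmans and Robin, 2016). In particular, Vandermeulen and Scott (2019) find the same roles for three and four observations in finite mixtures with linearly independent components. Those arguments recover the mixing distribution. Here the cell distributions can be linearly dependent, and the mixing distribution is not identified in general for any $k$. The use of a complete signal for a latent confounder follows Miao, Geng and Tchetgen Tchetgen (2018) and Nagasawa (2018), although no separate proxy is required here. The search for moments free of incidental parameters is in the spirit of Bonhomme (2012).

Section 2 gives the model and the identification results. Section 3 constructs the estimator, Section 4 gives its asymptotic theory, and Section 5 concludes.

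## 2 Model and Identification

Let $X\in\mathbb R^d$ and
$$Y=W'B,\qquad W\equiv p(X), \tag{2}$$
where $p$ is known and may contain a constant, powers and interactions. A cell draws $Z$ from an arbitrary standard Borel space. The variable $Z$ stands for everything through which the cell affects treatment, and it is not observed. The data are independent copies of $(O_1,\dots,O_k)$, where $O_i\equiv(Y_i,X_i)$. Write $F_l(\cdot\mid Z)$ for the conditional distribution function of the $l$th treatment. For a generic unit, let $R$ be the vector with components $R_l\equiv F_l(X_l\mid Z)$.

**Assumptions I.**

**I1. (Moments)** $E[(1+\|W\|^2)(1+\|B\|)]<\infty$.

**I2. (First stage)** For each $l\le d$, $X_l=h_l(Z,V_l)$. The function $h_l$ is measurable and strictly increasing in the scalar $V_l$, which has a continuous distribution.

**I3. (Exogenous cells)** The pairs $(B_i,V_i)$ of the $k$ units are i.i.d. and jointly independent of $Z$.

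**I4. (Relevance)** $P(R)\equiv E[WW'\mid R]$ is almost surely invertible.

Apart from the sampling scheme and the omission of covariates, these are essentially the conditions of Masten and Torgovitsky. A *structure* consists of $h$ and the distributions of $Z$ and $(B,V)$.

Under I2 and I3, each $F_l(\cdot\mid Z)$ is continuous and $R_l=F_{V_l}(V_l)$. Hence $(B,R)$ is independent of $Z$, and $X$ is almost surely a function of $(Z,R)$. It follows that
$$B\perp (X,Z)\mid R\qquad\text{and}\qquad O\perp Z\mid (X,R). \tag{3}$$

**Definition.** A structure is *complete of order $L$* if the only square integrable $a(X,R)$ satisfying
$$E[a(X,R)R^\gamma\mid X,Y]=0\quad\text{for all multi-indices } |\gamma|\le L-1$$
is $a=0$. It is *complete* if it is complete of order one.

Order one is the usual $L^2$-completeness condition. Higher orders are weaker.

**Theorem 1.** *Suppose that two structures satisfy I2 and I3 and generate the same distribution of $(O_1,\dots,O_k)$. Suppose that the first is complete of order $L$, and that either*

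*(i) $k\ge 2L+1$ and the second is also complete of order $L$, or*

*(ii) $k\ge 2L+2$.*

*Then they generate the same distribution of $(Y,X,R)$. If both satisfy I1 and the first satisfies I4, they also have the same $\beta(R)\equiv E[B\mid R]$ and the same $E(B)$.*

**Proof.** For a bounded measurable function $\phi$ of $m$ observations, write $[\phi]\equiv E[\phi(O_1,\dots,O_m)\mid Z]$. Let $\mathcal L_m$ be the closure of these variables in $L^2(Z)$. Tildes denote objects in the second structure.

Observations are independent given $Z$. The expectation of a product of variables $[\phi]$ is therefore an observable moment whenever the functions involved use at most $k$ observations in total. In particular, if $2m\le k$, the map $[\phi]\mapsto\widetilde{[\phi]}$ is well defined and extends to a unitary map $U:\mathcal L_m\to\widetilde{\mathcal L}_m$. These maps agree across $m$, and $U1=1$.

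For bounded measurable $w$ and a multi-index $\alpha$, define
$$\ell_\alpha(w)\equiv E[w(O)R^\alpha\mid Z].$$

*Step 1. Completeness of order $L$ implies $\ell_\alpha(w)\in\mathcal L_L$ for every $\alpha$ and $w$.*

Given $(O_1,Z)$, the probability that another unit's $l$th treatment is at most that of unit 1 equals the $l$th rank of unit 1. Multiplying $w(O_1)$ by $|\gamma|$ such comparisons, each with a different unit, shows that $\ell_\gamma(w)\in\mathcal L_L$ for $|\gamma|\le L-1$.

Consider the contraction $a\mapsto E[a(X,R)\mid Z]$. By (3), it maps $R^\alpha E[w(O)\mid X,R]$ to $\ell_\alpha(w)$. Completeness of order $L$ says that the functions $R^\gamma E[w(O)\mid X,R]$ with $|\gamma|\le L-1$ have trivial orthogonal complement in $L^2(X,R)$. The contraction thus maps a dense subspace into the closed space $\mathcal L_L$. Its whole range lies in $\mathcal L_L$.

*Step 2. A recursion that holds in both structures.*

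Partition $\mathbb R$ into finitely many intervals $I_b$, with mesh $2^{-N}$ on $[-N,N]$, and choose $t_b\in I_b$. Let $e_l$ be the $l$th unit vector. Continuity of $F_l(\cdot\mid Z)$ and bounded convergence give
$$\ell_{\alpha+e_l}(w)=\lim_{N\to\infty}\sum_bF_l(t_b\mid Z)\,\ell_\alpha\big(w\,1[X_l\in I_b]\big)\quad\text{in }L^2(Z). \tag{4}$$

*Step 3. $U\ell_\alpha(w)=\widetilde\ell_\alpha(w)$ for every $\alpha$ and $w$.*

This holds for $\alpha=0$ by the definition of $U$. Suppose that it holds for $\alpha$ and all $w$. Let $F\equiv F_l(t\mid Z)$, a bounded variable of the form $[\phi]$ with $\phi$ using one observation.

In case (ii), $U$ is defined on $\mathcal L_{L+1}$. For $\ell\in\mathcal L_L$ we have $F\ell\in\mathcal L_{L+1}$ and $U(F\ell)=\widetilde F\,U\ell$. This is immediate for $\ell=[\phi]$ and extends by continuity. By Step 1 it applies to every summand in (4). Applying $U$ to (4) proves the claim for $\alpha+e_l$.

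In case (i), let $\Pi$ and $\widetilde\Pi$ be the orthogonal projections onto $\mathcal L_L$ and $\widetilde{\mathcal L}_L$. Equality of moments of $2L+1$ observations, together with continuity, gives
$$\langle F\ell,\ell'\rangle=\langle\widetilde F\,U\ell,U\ell'\rangle\qquad(\ell,\ell'\in\mathcal L_L).$$
Hence $U\Pi(F\ell)=\widetilde\Pi(\widetilde F\,U\ell)$. Applying $U\Pi$ to (4) yields $U\Pi\ell_{\alpha+e_l}(w)=\widetilde\Pi\widetilde\ell_{\alpha+e_l}(w)$. Step 1, used in both structures, removes the projections.

*Step 4. Conclusion.*

The moments $E[w(O)R^\alpha]=\langle\ell_\alpha(w),1\rangle$ agree across the structures. Since $R$ is bounded, they determine the distribution of $(O,R)$. The remaining step is that of Masten and Torgovitsky. By I1 and (3), $E[WY\mid R]=P(R)\beta(R)$, and I4 allows $P(R)$ to be inverted. ∎

To see the idea, take $d=L=1$ and suppose that some function $w_m$ has $E[w_m(O)\mid X,R]=mR^{m-1}$. Then $w_m(O)1[X\le x]$ is an unbiased estimator of $F(x\mid Z)^m$ based on one unit. Comparisons of treatments alone would need $m$ units. The functions $w_m$ are unknown, but $F^{m+1}$ can be estimated in two ways: from one unit using $w_{m+1}$, or from two units as $F\cdot F^m$. The difference has mean zero in every cell, so a third unit is a valid instrument for it. This links each power to the preceding one without using more units.

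Until its last step, the proof does not use linearity. The first conclusion of Theorem 1 holds when $Y$ is any measurable function of $(X,B)$, and $Y$ may be a vector. Results that start from the distribution of $(Y,X,R)$, such as those of Imbens and Newey (2009), then apply to small cells under their own support conditions.

The next result gives a primitive condition for completeness.

**Proposition 1.** *Let $d=1$ and let I1–I3 hold. Suppose that $\varepsilon\equiv B-\beta(R)$ is independent of $R$, with $Ee^{c\|\varepsilon\|}<\infty$ for some $c>0$. If, for almost every value $x$ of $X$, the function $r\mapsto p(x)'\beta(r)$ takes no value more than $L$ times, then the structure is complete of order $L$.*

For $L=1$ it is enough that the mean potential outcome at each dose be strictly monotone in the rank. An example is model (1) with $(B,V)$ jointly normal and $\operatorname{Cov}(B,V)\ne0$. Completeness does require the rank to leave a trace in the outcome. It fails if $B$ is independent of $R$ and $R$ is not determined by $X$.

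Theorem 1 does not identify the distribution of first stages. To see this, divide the ranks into $k+1$ intervals. Let one bit for each interval select between two treatment ranges, with the ranges of successive intervals in increasing order. Any $k$ units involve at most $k$ bits. Uniform distributions on bit strings of even and of odd parity therefore generate the same data, for any distribution of $(B,R)$.

The following theorem gives the limits of Theorem 1.

**Theorem 2.** *Consider model (1).*

*(i) There are two complete structures satisfying Assumptions I that generate the same distribution of $(O_1,O_2)$ and have different APEs.*

*(ii) For every $k$, there are two structures satisfying Assumptions I, with bounded $X$, that generate the same distribution of $(O_1,\dots,O_k)$ and have different APEs. Both are complete of some finite order depending on $k$.*

Thus three is the smallest cell size that identifies the APE among complete structures. Part (ii) shows that linearity, rank invariance and relevance, which suffice when ranks are known, do not suffice at any fixed cell size.

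## 3 Estimation

Let $d=1$, $X\in[0,1]$ and $k=4$. The target is
$$\theta\equiv\int_0^1\omega(r)\beta(r)\,dr$$
for a known smooth weight $\omega$. The choice $\omega=1$ gives $E(B)$. Other choices can exclude ranks at which relevance fails. There are $3n$ cells, split into three samples of $n$ cells.

The estimator replaces each smooth function of the rank of unit 1 by a nearly unbiased surrogate, computed with the help of the other three units. It is convenient to use the shifted Chebyshev polynomials
$$\tau_0=1,\qquad\tau_1(r)=2r-1,\qquad\tau_{m+1}=2\tau_1\tau_m-\tau_{m-1}.$$
They satisfy $|\tau_m|\le1$ on $[0,1]$ and $\tau_m(0)=(-1)^m$.

Choose a separable reproducing kernel Hilbert space $\mathcal H$ of functions of $O$, with bounded measurable kernel. Choose an integer $a\ge0$ and a constant $K$, and let
$$\mathcal W\equiv\Big\{w=(w_m)_{m\ge2}:\ \sum_{m\ge2}m^{-2a}\|w_m\|_{\mathcal H}^2\le K^2\Big\}.$$
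With $w_0=0$ and $w_1=2$, define
$$e_m(x;O)\equiv(-1)^m+w_m(O)1[X\le x],$$
$$\rho_m(x;O,O')\equiv e_{m+1}(x;O)-2e_1(x;O')e_m(x;O)+e_{m-1}(x;O).$$
If $E[w_m(O)\mid X,R]=\tau_m'(R)$ for all $m$, then (3) gives
$$E[e_m(x;O)\mid Z]=\tau_m(0)+\int_0^{F(x\mid Z)}\tau_m'(r)\,dr=\tau_m(F(x\mid Z)). \tag{5}$$
Each $\rho_m$ then has mean zero in every cell.

**First sample.** Let $\widehat w$ be a measurable element of $\mathcal W$ that comes within $1/n$ of minimizing
$$\widehat Q(w)\equiv\frac1n\sum_{j=1}^n\sum_{m\ge1}m^{-2a-2}\int_0^1\rho_m(x;O_{j1},O_{j2})\,\rho_m(x;O_{j3},O_{j4})\,dx .$$
The sum over $m$ converges uniformly on $\mathcal W$. After truncation, this is the minimization of a quadratic over an ellipsoid in finitely many kernel coefficients.

For any cell in the other two samples, use $\widehat w$ to compute
$$\psi_m\equiv e_m(X_1;O_2)-\sum_{s=1}^{m-1}\sum_{i=0}^{m-1-s}e_{|m-1-s-2i|}(X_1;O_4)\,\rho_s(X_1;O_2,O_3). \tag{6}$$
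The first term estimates $\tau_m(R_1)$. The double sum removes the first order effect of error in $\widehat w$. For a smooth function $f$ with Chebyshev expansion $\sum_mf_m\tau_m$, the surrogate for $f(R_1)$ is
$$S(f)\equiv\sum_mf_m\psi_m .$$

**Second sample.** Let $\pi_m$ be the orthonormal Legendre polynomials on $[0,1]$. Put $J\equiv2a+7$ and $N_n\equiv\lfloor n^{1/(24J+12)}\rfloor$. Writing $\widehat E$ for the average over the second sample, define
$$\widehat P(r)\equiv\sum_{m\le N_n}\pi_m(r)\widehat E[W_1W_1'S(\pi_m)],\qquad \widehat A(r)\equiv\sum_{m\le N_n}\pi_m(r)\widehat E[W_1Y_1S(\pi_m)].$$
Set $\widehat\beta\equiv\widehat P^{-1}\widehat A$ on the support of $\omega$. If $\widehat P$ is singular somewhere on that set, define the estimator arbitrarily.

**Third sample.** Let
$$\widehat\varphi(O;r)\equiv\omega(r)\widehat P(r)^{-1}W\big(Y-W'\widehat\beta(r)\big),$$
extended by zero outside the support of $\omega$. In cell $j$, apply $S$ to each component of $r\mapsto\widehat\varphi(O_{j1};r)$, and call the result $\xi_j$. The estimator is
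$$\widehat\theta\equiv\int_0^1\omega(r)\widehat\beta(r)\,dr+\frac1n\sum_{j=1}^n\xi_j .$$
Let $\widehat\Sigma$ be the sample covariance matrix of the $\xi_j$. This last stage is a standard one-step correction with sample splitting, as in Chernozhukov et al. (2018).

## 4 Asymptotic Theory

**Theorem 3.** *Under I1–I3 and Assumptions E, $\widehat\theta-\theta=O_P(n^{-1/2})$ and*
$$\sqrt n\,\widehat\Sigma^{-1/2}(\widehat\theta-\theta)\rightsquigarrow N(0,I).$$

**Assumptions E.**

**E1. (Sample)** There are $3n$ i.i.d. cells of four units.

**E2. (Treatment)** $X\in[0,1]$ and $p$ is bounded. Given $Z$, $X$ has a density bounded by a constant.

**E3. (Smoothness and relevance)** $P$, $\beta$ and $\omega\not\equiv0$ are infinitely differentiable on $[0,1]$. The matrix $P(r)$ is positive definite on the closed support of $\omega$.

**E4. (Outcome)** $E(Y^4)<\infty$, and $\operatorname{Var}(Y\mid X,R)>0$ almost surely.

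**E5. (Polynomial ill-posedness)** Some $w^0\in\mathcal W$ satisfies $E[w^0_m(O)\mid X,R]=\tau_m'(R)$ for all $m\ge2$.

The smoothness of $P$ restricts averages across cells. Individual first stages need not be smooth. The solution in E5 need not be unique, and the theorem does not assert that $\widehat\Sigma$ converges.

Assumption E5 is a quantitative counterpart of completeness. If it holds for $(a,K)$, it holds for all larger values, so the analyst needs only upper bounds. It follows from monotone selection when the noise is ordinary smooth in the sense of Fan (1991).

**Proposition 2.** *Consider model (1) under I1–I3 with $X\in[0,1]$. Suppose that $\beta$ is infinitely differentiable on $[0,1]$ and $\beta_0'(r)+x\beta_1'(r)\ne0$ on $[0,1]^2$. Suppose that $\varepsilon\equiv B-\beta(R)$ is independent of $R$, and that $\phi(t,x)\equiv Ee^{it(\varepsilon_0+x\varepsilon_1)}$ is nonzero and satisfies*
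$$|1/\phi(t,x)|+|\partial_x(1/\phi(t,x))|\le C(1+|t|)^b\qquad(t\in\mathbb R,\ x\in[0,1])$$
*for some integer $b\ge0$. Then E5 holds with the Sobolev space $\mathcal H=H^1[0,1]\otimes H^1(\mathbb R)$, $a=2b+9$, and all sufficiently large $K$.*

Independent Laplace noises satisfy the bound with $b=4$. The estimator does not use the noise distribution or the additive form. Gaussian noise is covered by Proposition 1 but not by Proposition 2.

## 5 Conclusion

A control function can be used even when no cell is large enough to estimate its first stage. Under completeness and the usual CRC assumptions, three observations per cell identify the APE, and two do not. Without completeness, no fixed cell size suffices in general. Under Assumptions E, four observations give inference at the parametric rate.

Several questions remain open. I have not shown that $2L+1$ is minimal for $L>1$, or that the extra observation in Theorem 1(ii) is necessary. The estimator is designed to establish the rate. Its tuning is conservative, and I make no claim about its efficiency or its finite sample performance.

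## Appendix A. Proofs

Notation introduced for one result is local to its proof and its lemmas. The letter $C$ denotes constants that may change between appearances.

### Proof of Proposition 1

By I3, $\varepsilon$ is independent of $(R,Z)$, and hence of $(X,R)$. Put $M\equiv p(X)'\beta(R)$. Suppose that $E[aR^\gamma\mid X,Y]=0$ for $\gamma=0,\dots,L-1$. For almost every $x$ and all $t$,
$$0=E[aR^\gamma e^{itY}\mid X=x]=E[e^{itp(x)'\varepsilon}]\;E[aR^\gamma e^{itM}\mid X=x].$$
The first factor is analytic in $t$ and equals one at zero, so its zeros are isolated. The second factor is continuous and therefore vanishes identically. Uniqueness of Fourier transforms gives $E[aR^\gamma\mid X,M]=0$.

Given $(X,M)$, the rank takes at most $L$ values. These $L$ equations form a Vandermonde system of full column rank in the products of $a$ with the conditional probabilities of those values. Thus $a=0$ almost surely. ∎

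### Proof of Theorem 2

**A common construction.** Let $R=V$ be uniform, and let $\beta$ be measurable with $|\beta_0|+|\beta_1|\le c$. Let $H$ be the density of two independent centered logistic variables with scale $c$, so that $|\partial_iH|\le H/c$. Given $R=r$, let $B$ have density
$$H-\beta(r)'\nabla H .$$
This function lies between $0$ and $2H$, integrates to one, and has mean $\beta(r)$.

Let $\eta_x$ be the density of $B_0+xB_1$ under $H$. Comparing characteristic functions shows that its density given $R=r$ is $\eta_x-(\beta_0(r)+x\beta_1(r))\eta_x'$. A cell with treatment density $f$ and regression function $\mu(x)=E[Y\mid X=x,Z]$ therefore has joint density
$$f(x)\eta_x(y)-f(x)\mu(x)\eta_x'(y). \tag{7}$$
The two structures in each pair below use the same $c$. In both pairs $X$ has all moments, so I1 holds.

**Part (i).** For $|t|<1$ and $\epsilon\in[0,1]$, let
$$f_t(x)=\tfrac12(1+t\operatorname{sgn}x)e^{-|x|},\qquad\mu_t(x)=\frac{t\,\big(1[3\le x\le4]+\epsilon e^{-|x|}\big)}{1+t\operatorname{sgn}x}.$$
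Let $Z=t$ take two values $t_-<0<t_+$. In the first structure they are $(-1/2,1/2)$, with equal probabilities. In the second they are $(-1/3,3/4)$, with probabilities $(9/13,4/13)$. Both distributions have mean zero and variance $1/4$.

The first stage is the quantile function of $f_t$:
$$q_t(r)=\log\frac{2r}{1-t}\quad\text{for }r\le\frac{1-t}2,\qquad q_t(r)=\log\frac{1+t}{2(1-r)}\quad\text{otherwise}.$$
The gap $q_{t_+}-q_{t_-}$ is bounded above and away from zero, so I4 holds. Let $\beta(r)$ be the intercept and slope of the line through the two points $\big(q_{t_\pm}(r),\mu_{t_\pm}(q_{t_\pm}(r))\big)$. Since $(1+|x|)\mu_{t_\pm}(x)$ is bounded, so is $\beta$.

The common construction now produces cells with density (7) at $(f_t,\mu_t)$. This density is affine in $t$. The distribution of two observations depends only on the first two moments of $t$, so it is the same in both structures.

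Let $\epsilon>0$. Given $X=x$, the rank has two possible values, and their outcome means have opposite signs. If $E[a\mid X,Y]=0$, then $E[a\mid X]=E[aY\mid X]=0$, which forces $a=0$. Both structures are therefore complete.

At $\epsilon=0$, the slope is nonzero only when one of the two quantiles lies in $[3,4]$. Then $r>3/4$ and the gap equals $\log\{(1+t_+)/(1+t_-)\}$. Thus
$$E(B_1)=\frac{e^{-3}-e^{-4}}2\cdot\frac{t_+-t_-}{\log\{(1+t_+)/(1+t_-)\}}.$$
The second factor is $1/\log3<1$ in the first structure and $13/(12\log(21/8))>1$ in the second. Each APE is affine in $\epsilon$, so the two differ for small $\epsilon>0$.

**Part (ii).** Let $N$ be an even integer. A *configuration* $\chi$ consists of a set $A=\{a_1<\dots<a_N\}$ of occupied sites in $\{1,\dots,2N\}$ and, for each $a\in A$, a switch $\sigma_a\in\{0,1\}$ and a line $\nu_a\in\mathbb R^2$. Site $a$ occupies the *position* $i=2a+\sigma_a$ at *height* $\nu_{a0}+\nu_{a1}i$.

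Let $o_i$ indicate that position $i$ is occupied. Let $\gamma_i$ be its height, set to zero if it is unoccupied. A polynomial in the configuration means a polynomial in the variables $(o_i,\gamma_i)_i$.

Given lines $\lambda=(\lambda_1,\dots,\lambda_N)$, call site $a_l$ *proper* if $\nu_{a_l}=\lambda_l$. For $z=(A,\sigma)$, let $\chi_\lambda(z)$ be the configuration in which every occupied site is proper.

**Lemma 1.** *For every $k$ there exist an even $N$, lines $\lambda$, and $M<N/2$ with the following property. If a polynomial of degree at most $k$ vanishes at every $\chi_\lambda(z)$, then it vanishes at every configuration whose occupied sites outside $(M,2N-M]$ are proper.*

The lemma is proved below. Let $Z$ range over all $z=(A,\sigma)$. For $r\in((l-1)/N,l/N]$, put $u=Nr-l+1$ and
$$q_z(r)=2a_l+\sigma_{a_l}+u,\qquad\beta_1(r)=\lambda_{l1},\qquad\beta_0(r)=\lambda_{l0}-\lambda_{l1}u .$$
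Each $q_z$ is bounded and strictly increasing. If every $z$ has positive probability, I4 holds. Given $X$, the rank takes at most $N$ values, so the Vandermonde argument gives completeness of order $N$.

For $x\in(i,i+1]$, the density (7) equals $N^{-1}(o_i\eta_x-\gamma_i\eta_x')$, evaluated at $\chi_\lambda(z)$. Let $v(\chi)$ be the vector of all monomials of degree at most $k$, including the constant. The distribution of $k$ observations depends only on $E[v(\chi_\lambda(Z))]$.

Obtain $\lambda^\epsilon$ from $\lambda$ by adding $\epsilon$ to the slope of line $N/2$. The site $a_{N/2}$ always lies in $[N/2,3N/2]\subset(M,2N-M]$. By Lemma 1 and finite dimensional duality, each $v(\chi_{\lambda^\epsilon}(z))$ lies in the span of the vectors $v(\chi_\lambda(z'))$.

Let $\pi$ be the uniform distribution on $z$. Using a fixed linear right inverse on this span, we can write
$$\sum_z\pi(z)\big[v(\chi_{\lambda^\epsilon}(z))-v(\chi_\lambda(z))\big]=\sum_z\delta_\epsilon(z)\,v(\chi_\lambda(z)),$$
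where $\delta_\epsilon\to0$ as $\epsilon\to0$. The constant monomial gives $\sum_z\delta_\epsilon(z)=0$. For small $\epsilon>0$, $\pi+\delta_\epsilon$ is therefore a strictly positive probability distribution. The structures $(\lambda^\epsilon,\pi)$ and $(\lambda,\pi+\delta_\epsilon)$ generate the same distribution of $k$ observations, and their APEs differ by $\epsilon/N$. ∎

### Proof of Lemma 1

Throughout, $k$ is fixed and $N$ is large. Put
$$\Lambda=\{0,\dots,k\}^2,\qquad g=\lceil\sqrt N\rceil,\qquad G=3(2k+1)g,\qquad M_j=(k+1-j)(k+1)G .$$
Let $M=M_0$, which is less than $N/2$ for large $N$.

*Step 1. Choice of lines.* There is $\lambda\in\Lambda^N$ with the following property.

> $(*)$ For any $s\le k$, any indices $1\le n_1<\dots<n_s\le N-g+1$ and any $\nu_1,\dots,\nu_s\in\Lambda$, some shift $t\in\{0,\dots,g-1\}$ has $\lambda_{n_i+t}=\nu_i$ for all $i$.

Draw the $\lambda_l$ independently and uniformly. For given indices, each shifted index set meets at most $k(k-1)$ others. We can therefore select at least $g/k^2$ shifts with disjoint index sets. The probability that all of them fail is at most $\exp(-gk^{-2}|\Lambda|^{-k})$. There are at most $k(N|\Lambda|)^k$ choices of indices and lines, so a union bound proves $(*)$ for large $N$.

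*Step 2. The induction.* Let $\Phi$ have degree at most $k$ and vanish at every $\chi_\lambda(z)$. For an occupied site $a$, let $\Delta_a$ take the difference between $\sigma_a=1$ and $\sigma_a=0$, holding all lines fixed. Write $\Delta_T=\prod_{a\in T}\Delta_a$.

Call a configuration *$j$-admissible* if its occupied sites outside $(M_j,2N-M_j]$ are proper. Consider the statement

> $(\mathrm C_j)$ $\ \Delta_T\Phi(\chi)=0$ for every $j$-admissible $\chi$ and every $T\subset A$ with $|T|=j$.

Statement $(\mathrm C_{k+1})$ holds because a monomial involves at most $k$ sites. Statement $(\mathrm C_0)$ is the lemma.

Assume $(\mathrm C_{j+1})$, and fix $\chi$ and $T$ as in $(\mathrm C_j)$. We may assume that all lines on $T$ belong to $\Lambda$. Those outside $(M_j,2N-M_j]$ already do. In the coordinates of the others, $\Delta_T\Phi$ is a polynomial of degree at most $k$, so it is determined by its values on the grid.

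*Step 3. Interior switches and lines do not matter.* Let $I=(M_{j+1},2N-M_{j+1}]$. Take any $(j+1)$-admissible configuration in which $T$ is occupied, and an occupied site $a\in I\setminus T$. Changing $\nu_a$ preserves admissibility. By $(\mathrm C_{j+1})$, for every $\nu_a\in\mathbb R^2$, $\Delta_T\Phi$ takes the same value at $\sigma_a=0$ and at $\sigma_a=1$.

The first value depends on $\nu_a$ only through its height at $2a$. The second depends on it only through its height at $2a+1$. These two heights can be chosen independently. Hence $\Delta_T\Phi$ does not depend on $(\sigma_a,\nu_a)$.

*Step 4. Refilling the long runs.* Let $D_1<\dots<D_s$ be the maximal runs of consecutive sites in $I\setminus T$ that have length at least $G$, and let $D$ be their union. Only $O(\sqrt N)$ sites lie outside $D$.

The interval $(M_{j+1},M_j]$ consists of $k+1$ blocks of $G$ sites, and one of them misses $T$. The same holds at the right end. Therefore $s\ge1$, and every site to the left of $D_1$ or to the right of $D_s$ lies outside $(M_j,2N-M_j]$.

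A *refilling* keeps $\chi$ unchanged outside $D$. It replaces $A\cap D$ by a subset $A'\subset D$ of the same size, with zero switches and zero lines. Occupied sites to the left of $D_1$ or to the right of $D_s$ keep their order index and remain proper. Every refilling is thus $(j+1)$-admissible.

Let $\Psi(A')$ be the value of $\Delta_T\Phi$ at the refilling. It is a polynomial of degree at most $k$ in the indicators of $A'$. By Step 3, $\Delta_T\Phi(\chi)=\Psi(A\cap D)$. It suffices to show that $\Psi$ vanishes at all refillings.

Let $b_t=|A'\cap(D_1\cup\dots\cup D_t)|$, so that $b_0=0$ and $b_s=|A\cap D|$. A site $a\in T$ between $D_t$ and $D_{t+1}$ has order index $b_t+\kappa_a$, where $\kappa_a$ does not depend on the refilling. Call $b_t$ *good* if $\lambda_{b_t+\kappa_a}=\nu_a$ for all such $a$.

If $b_1,\dots,b_{s-1}$ are good, every site of $T$ is proper. By Step 3 we can make all remaining occupied sites proper without changing $\Delta_T\Phi$. It is then a signed sum of values $\Phi(\chi_\lambda(z))$, so $\Psi(A')=0$. This completes the induction step if $s=1$.

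*Step 5. From good counts to all counts.* This step uses the symmetrization device of Minsky and Papert (1969). Let $\overline\Psi(b_1,\dots,b_{s-1})$ be the average of $\Psi^2$ over refillings with the given counts. A monomial involving $e_t$ distinct sites of each $D_t$ has average
$$\prod_t\frac{(b_t-b_{t-1})_{e_t}}{(|D_t|)_{e_t}},$$
where $(x)_e$ is the falling factorial. So on feasible counts, $\overline\Psi$ agrees with a polynomial of degree at most $2k$.

For large $N$, the fraction $\vartheta=|A\cap D|/|D|$ lies in $[1/3,2/3]$. Put $b_t^*=\vartheta(|D_1|+\dots+|D_t|)$. Consider integers
$$b_t\in[\,b_t^*,\ b_t^*+(2k+1)g\,),\qquad 1\le t<s.$$
Every such choice is feasible, because each $b_t-b_{t-1}$ differs from $\vartheta|D_t|$ by at most $(2k+1)g\le|D_t|/3$.

Each of these intervals contains $2k+1$ disjoint runs of $g$ integers. By $(*)$, each run contains a good value. Hence $\overline\Psi$ vanishes on a product grid with $2k+1$ points in each coordinate, and so it vanishes identically. Since it averages squares, $\Psi$ vanishes at every refilling. This proves $(\mathrm C_j)$. ∎

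### Proof of Theorem 3

For $w\in\mathcal W$, write $\overline e_m(x)=E[e_m(x;O)\mid Z]$ and $\overline\rho_m=\overline e_{m+1}-2\overline e_1\overline e_m+\overline e_{m-1}$. Conditional independence gives
$$Q(w)\equiv E\widehat Q(w)=\sum_{m\ge1}m^{-2a-2}E\int_0^1\overline\rho_m(x)^2dx\ge0 .$$
By E5 and (5), $Q(w^0)=0$. The proof uses two lemmas, both under the assumptions of the theorem.

**Lemma 2.** $Q(\widehat w)=o_P(n^{-1/2})$.

*Proof.* Regard $\mathcal W$ as a ball in the weighted Hilbert space used to define it, and put $\overline w=(1,w)$. Since the kernel of $\mathcal H$ is bounded, $\rho_m(x;O,O')$ is a linear functional of $\overline w$ with norm at most $Cm^a$. The contribution of cell $j$ to $\widehat Q$ is therefore $\langle\overline w,\Gamma_j\overline w\rangle$, where the $\Gamma_j$ are i.i.d. operators with bounded Hilbert–Schmidt norm. Thus
$$\sqrt n\,\widehat Q(w)=\sqrt n\,Q(w)+\langle\overline w,G_n\overline w\rangle,\qquad G_n\equiv n^{-1/2}\sum_j(\Gamma_j-E\Gamma_j).$$
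By the central limit theorem in separable Hilbert spaces, $G_n$ is tight in Hilbert–Schmidt norm. It suffices to show that $\sqrt nQ$ tends to zero at the approximate minimizers, uniformly over $G_n$ in any compact set.

Suppose not. Then along a subsequence there are operators $G_n\to G$, and corresponding approximate minimizers $w^n$, with $\sqrt nQ(w^n)\ge\eta>0$. Passing to a further subsequence, $w^n$ converges weakly to some $w^*\in\mathcal W$.

Quadratic forms of compact operators are continuous along weakly convergent sequences. Comparison with $w^0$ gives $\sqrt nQ(w^n)\le C$, so $Q(w^*)=0$. Comparison with $w^*$ now gives
$$\sqrt nQ(w^n)\le\langle\overline w^*,G_n\overline w^*\rangle-\langle\overline w^n,G_n\overline w^n\rangle+n^{-1/2}\to0,$$
a contradiction. ∎

**Lemma 3.** *Construct $S$ from any fixed $w\in\mathcal W$, and let $f\in C^J[0,1]$. Then $b_f\equiv E[S(f)\mid O_1,Z]-f(R_1)$ depends only on $(X_1,Z)$, and*
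$$|S(f)|\le C\|f\|_{C^J},\qquad E|b_f|\le C\|f\|_{C^J}\,Q(w),$$
*where $C$ does not depend on $w$ or $f$.*

*Proof.* Write $F=F(x\mid Z)$ and $D_m=\overline e_m(x)-\tau_m(F)$. Then $D_0=D_1=0$ and
$$D_{m+1}=2\tau_1(F)D_m-D_{m-1}+\overline\rho_m .$$
The functions $\sum_{i=0}^m\tau_{|m-2i|}$ are the shifted Chebyshev polynomials of the second kind. They solve the homogeneous recursion with initial values $1$ and $2\tau_1$. Consequently
$$D_m=\sum_{s=1}^{m-1}\sum_{i=0}^{m-1-s}\tau_{|m-1-s-2i|}(F)\,\overline\rho_s,\qquad|D_m|\le m\sum_{s<m}|\overline\rho_s| . \tag{8}$$

Take the conditional expectation of (6) and use (8) at $x=X_1$. The first order terms cancel, leaving
$$E[\psi_m\mid O_1,Z]-\tau_m(R_1)=-\sum_{s=1}^{m-1}\sum_{i=0}^{m-1-s}D_{|m-1-s-2i|}\,\overline\rho_s .$$
This is a function of $(X_1,Z)$. By (8) and the Cauchy–Schwarz inequality, its absolute value is at most $m^3\sum_{s<m}\overline\rho_s(X_1)^2$. By the density bound in E2, its expected absolute value is at most $Cm^{2a+5}Q(w)$.

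Also $|\psi_m|\le C(1+m)^{2a+2}$. Integrating by parts in the cosine series of $t\mapsto f((1+\cos t)/2)$ gives $|f_m|\le C(1+m)^{-J}\|f\|_{C^J}$. Since $J=2a+7$, summing over $m$ proves both bounds. ∎

Let $u$ be any entry of $W_1W_1'$ or $W_1Y_1$. It has a finite fourth moment. Moreover $E[u\mid X_1,Z]$ is bounded, because $E[Y\mid X,Z]=W'\beta(R)$. Lemma 3 therefore gives, conditionally on the first sample,
$$\big|E[uS(f)]-E[uf(R_1)]\big|\le C\|f\|_{C^J}\,Q(\widehat w). \tag{9}$$

*The second sample.* Put $A=P\beta$. Since $R_1$ is uniform, the numbers $E[u\pi_m(R_1)]$ are the Legendre coefficients of the entries of $P$ and $A$. Markov's inequality for polynomials gives $\|\pi_m\|_{C^J}\le C(1+m)^{2J+1/2}$. By Lemma 3 and (9), each estimated coefficient has conditional mean absolute error at most
$$C(1+m)^{2J+1/2}\big(n^{-1/2}+Q(\widehat w)\big).$$
The Legendre coefficients of a smooth function decay faster than any power of $m$. The truncation error in $C^J$ is therefore smaller than any power of $1/N_n$. With Lemma 2, this yields
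$$\|\widehat P-P\|_{C^J}+\|\widehat A-A\|_{C^J}=O_P(N_n^{4J+2}n^{-1/2})=O_P(n^{-1/3}). \tag{10}$$

By E3, $\widehat\beta-\beta=O_P(n^{-1/3})$ uniformly on the support of $\omega$. With probability tending to one, each component of $\widehat\varphi(O_1;r)$ is a finite sum of terms $uf(r)$ with $\|f\|_{C^J}\le C$. Work on this event. On it, $\|\xi_j\|\le C(1+|Y_{j1}|)$.

*The bias.* Let $\mathcal D$ denote the first two samples. By (9),
$$E[\xi_j\mid\mathcal D]=\int\omega\,\widehat P^{-1}P(\beta-\widehat\beta)\,dr+O(Q(\widehat w)).$$
Hence, by (10) and Lemma 2,
$$\int\omega\widehat\beta\,dr+E[\xi_j\mid\mathcal D]-\theta=\int\omega\,(I-\widehat P^{-1}P)(\widehat\beta-\beta)\,dr+o_P(n^{-1/2})=o_P(n^{-1/2}).$$
It follows that
$$\sqrt n(\widehat\theta-\theta)=n^{-1/2}\sum_j\big(\xi_j-E[\xi_j\mid\mathcal D]\big)+o_P(1). \tag{11}$$
Given $\mathcal D$, the summands are i.i.d. with uniformly bounded fourth moments. This proves the rate. It also gives $\widehat\Sigma-\Sigma_n=o_P(1)$, where $\Sigma_n\equiv\operatorname{Var}(\xi_j\mid\mathcal D)$.

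*The variance.* Let
$$\zeta\equiv\omega(R_1)P(R_1)^{-1}W_1\big(Y_1-W_1'\beta(R_1)\big),$$
set to zero outside the support of $\omega$. By E3 and E4, $\operatorname{Var}(\zeta)$ is positive definite.

The difference $E[\xi\mid O_1,Z,\mathcal D]-\widehat\varphi(O_1;R_1)$ is a finite sum of terms $ub_f$. By Lemma 3, $|b_f|\le C$ and $E[|b_f|\mid\mathcal D]\le CQ(\widehat w)$. Thus $E[u^2b_f^2\mid\mathcal D]\le CQ(\widehat w)^{1/2}=o_P(1)$. By (10), $\widehat\varphi(O_1;R_1)-\zeta$ also has conditional second moment $o_P(1)$. Therefore
$$\Sigma_n\succeq\operatorname{Var}\big(E[\xi\mid O_1,Z,\mathcal D]\mid\mathcal D\big)=\operatorname{Var}(\zeta)+o_P(1).$$
With probability tending to one, the eigenvalues of $\Sigma_n$ lie in a fixed compact subset of $(0,\infty)$. Apply Lyapunov's theorem conditionally on $\mathcal D$ to (11) multiplied by $\Sigma_n^{-1/2}$. Replacing $\Sigma_n$ by $\widehat\Sigma$ completes the proof. ∎

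### Proof of Proposition 2

Put $\mu(x,r)=\beta_0(r)+x\beta_1(r)$ and $s=b+3$. Extend $\beta$ smoothly to an interval $[-\eta,1+\eta]$ on which $\partial_r\mu$ remains nonzero. The map $(x,r)\mapsto(x,\mu(x,r))$ is then a diffeomorphism onto its image.

Use a bounded extension operator on $C^s$ to extend $\tau_m'$ to a function supported in $[-\eta/2,1+\eta/2]$. Transport it by this map and extend it by zero. The result is a function $v_m$ on $[0,1]\times\mathbb R$, supported in a fixed compact set, such that
$$v_m(x,\mu(x,r))=\tau_m'(r)\quad(r\in[0,1]),\qquad\|v_m\|_{C^s}\le Cm^{2s+2}.$$
The bound follows from Markov's inequality for polynomials.

Let $\widehat v_m(x,t)=\int e^{-ity}v_m(x,y)\,dy$. Integration by parts gives
$$|\widehat v_m|+|\partial_x\widehat v_m|\le Cm^{2s+2}(1+|t|)^{-s+1}.$$
Define the real function
$$w_m^0(y,x)\equiv\frac1{2\pi}\int e^{ity}\,\frac{\widehat v_m(x,t)}{\phi(t,x)}\,dt .$$
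The integral converges absolutely, and $\varepsilon$ is independent of $(X,R)$. Fubini's theorem and Fourier inversion give
$$E[w_m^0(O)\mid X,R]=v_m(X,\mu(X,R))=\tau_m'(R).$$
By Plancherel's theorem,
$$\|w_m^0\|_{\mathcal H}^2\le Cm^{4s+4}\int(1+t^2)(1+|t|)^{2b-2s+2}\,dt\le Cm^{4b+16}.$$
With $a=2b+9$, the series $\sum_mm^{-2a}\|w_m^0\|^2_{\mathcal H}$ converges. The space $\mathcal H$ has a bounded kernel because each of its two Sobolev factors does. ∎
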